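\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[Exact decentralized gradient descent]
{Exact convergence of decentralized gradient descent with a fixed matrix and alternating step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decentralized gradient descent with constant step-sizes is biased. We show that, for suitable fixed consensus matrices, the bias disappears when the agents take turns. A primitive row-stochastic matrix admits step-sizes of period two that solve smooth strongly convex problems exactly if and only if the agents can be two-colored so that the entries joining agents of equal color form a matrix of rank one. In that case, for small enough step-sizes, every second iterate of each agent converges linearly to the minimizer, with no tracking variable or extra memory. Every connected undirected graph of diameter $D$ supports such a matrix for which the round complexity is $O(D(L/\mu)\log(1/\varepsilon))$. With the same matrix and an explicit warm-up of the step-sizes, plain decentralized SGD attains the worst-case optimal round complexity for smooth nonconvex problems with bounded gradient variance, with no assumption on data heterogeneity. These two diameter bounds use step-sizes that grow exponentially along a spanning tree.
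\end{abstract}

\maketitle

\section{Introduction}
We study a network of $N\geq2$ agents whose common task is to
\begin{equation}\label{opt}
\mbox{minimize}\quad f(x):=\frac1N\sum_{i=1}^Nf_i(x)\quad\mbox{over}\quad x\in\R^d,
\end{equation}
where only agent $i$ has access to the smooth function $f_i$. The simplest method for \eqref{opt} is the decentralized gradient descent (DGD) of Nedi\'c and Ozdaglar \cite{NO}:
\begin{equation}\label{frame}
x_i(t+1)=\sum_{j=1}^Np_{ij}x_j(t)-\delta_i(t)g_i(t),\qquad 1\leq i\leq N,\quad t\geq0.
\end{equation}
Here $P=(p_{ij})$ is row-stochastic, $\delta_i(t)\geq0$, and $g_i(t)$ is $\nabla f_i(x_i(t))$ or an unbiased estimate of it. Each agent keeps one vector and sends it to its neighbors once per round.

The weakness of \eqref{frame} is that the local gradients do not vanish at a minimizer of $f$. With a constant step-size, the iterates reach only a neighborhood of the solution \cite{YLY}. With diminishing step-sizes they converge slowly, at a speed that depends on how much the $f_i$ differ. See \cite{KLBJS,VMD} for sharp analyses of this bias.

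The known remedies change the iteration or its matrix. EXTRA \cite{SLWY} and gradient tracking \cite{NOS} converge linearly by carrying additional vectors, and the tree-based methods RelaySum \cite{VHK} and B-ary tree push-pull \cite{YP} also use additional vectors. NEAR-DGD \cite{BBKW} makes an increasing number of consensus steps between gradient steps, which costs an additional factor $\log(1/\varepsilon)$ in communication. Time-varying matrices can produce exact consensus in finitely many rounds and thus imitate a central server. Lu and De Sa \cite{LD} combine this device with gradient buffers to attain the optimal complexity for nonconvex problems. The bias can also be reduced by fitting the matrix to the data \cite{DKJS,LBTLK}.

Choi, Kim and Yun \cite{CKY} showed that \eqref{frame}, with possibly time-varying matrices, is more expressive than it looks. They recover several algorithms from it by choosing the parameters, and they prove convergence for diminishing step-sizes. Their work has three features that we shall use. The step-sizes are divided by the absolute probabilities of the agents, as in \cite{MA}. Even and odd rounds may play different roles. Finally, self-loops are not required. This raises the question of whether these freedoms suffice to remove the bias while $P$ is kept fixed.

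We show that they do, and that the absence of self-loops is decisive. Let $P$ be primitive with stationary vector $\pi$, and give each agent a color $c(i)\in\{0,1\}$. We consider the \emph{alternating step-sizes}
\begin{equation}\label{alt}
\delta_i(t)=\begin{cases}\dfrac{\alpha}{N\pi_i}&\mbox{if } t\equiv c(i)\pmod 2,\\[2mm] 0&\mbox{otherwise.}\end{cases}
\end{equation}
The \emph{monochromatic part} $M$ of $P$ keeps the entries $p_{ij}$ with $c(i)=c(j)$ and replaces the others by zero. Our results are as follows.

\begin{enumerate}
\item Step-sizes of period two that are exact on smooth strongly convex problems (Definition \ref{Dexact}) exist if and only if $\operatorname{rank}M=1$ for some coloring. They must then have the form \eqref{alt}. For small $\alpha$, the points at which the gradients are evaluated converge linearly to the minimizer (Theorems \ref{Tchar} and \ref{Trate}).

\item Every connected undirected graph supports such a matrix. If the diameter is $D$, one explicit choice reaches accuracy $\varepsilon$ in $O(D(L/\mu)\log(1/\varepsilon))$ rounds with exact gradients. Here the $f_i$ are $L$-smooth, and $f$ satisfies the Polyak--{\L}ojasiewicz inequality with constant $\mu$ (Corollary \ref{Clin}).

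\item Take the same matrix, and let the step-sizes rise to \eqref{alt} along an explicit profile. Suppose that the $f_i$ are $L$-smooth, that $f(x_0)-\inf f\leq F$ at the common starting point, and that the gradient variance is at most $\sigma^2$. Then \eqref{frame} finds an $\varepsilon$-stationary point in
\begin{equation}\label{optimal}
O\left(\frac{LF\sigma^2}{N\varepsilon^4}+\frac{LFD}{\varepsilon^2}\right)
\end{equation}
rounds (Corollary \ref{Copt}). No measure of heterogeneity enters this bound.
\end{enumerate}
The order \eqref{optimal} matches the lower bound of \cite[Theorem 1]{LD}, which concerns all zero-respecting first-order methods on the worst graph with $N$ vertices and diameter $D$. It was attained in \cite{LD} by the method described above. To our knowledge, it was not known that the unmodified iteration \eqref{frame} with a fixed matrix can attain it, or even converge linearly on a general connected graph.

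The results have three limitations. The network is fixed, and we are free to choose its weights. In (2) and (3) the factors $1/\pi_i$ grow exponentially with the distance from a root; Example \ref{Ewalk} has moderate step-sizes and also converges linearly, but we claim no diameter bound for it. Lastly, the rate in (2) does not have the accelerated dependence $\sqrt{L/\mu}$ that is possible under strong convexity \cite{SBBLM}.

\medskip
{\bf Notation.}
\begin{itemize}
\item The norm $\|\cdot\|$ is Euclidean, $\mathbf e_i$ is the $i$-th unit vector, $1_N$ is the vector of ones, and $I_N$ is the identity matrix. All congruences are modulo $2$.
\item A nonnegative matrix is \emph{primitive} if some power of it has only positive entries. The matrix $P$ is always primitive and row-stochastic, and $\pi>0$ is the probability vector with $\pi^\top P=\pi^\top$.
\item Given a coloring, we write $P=K+M$, so that $K$ contains the entries joining different colors.
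\end{itemize}
Section 2 explains the mechanism and gives examples. Section 3 collects the matrix identities that we need. The main theorems are stated in Section 4 and applied in Section 5. Sections 6 and 7 contain their proofs.

\section{Derivation of exact algorithms from \eqref{frame}}

If $M$ has rank one, then one of its two diagonal blocks vanishes. After exchanging the colors if necessary, we are in the following situation.

\begin{defn}
A coloring is \emph{admissible} if $M=uv^\top$ for nonzero nonnegative vectors $u,v$ that vanish on the agents of color $1$.
\end{defn}

To see why this removes the bias, take $d=1$ and consider a $2$-periodic orbit of \eqref{frame} with the step-sizes \eqref{alt} and exact gradients. Let $a_i$ be the state of agent $i$ at the times $t\equiv c(i)$, and let $b_i$ be its state at the other times. Then
\begin{equation}\label{layers}
a=Ka+Mb,\qquad b=Kb+Ma-\frac{\alpha}{N}\left(\frac{f_i'(a_i)}{\pi_i}\right)_{1\leq i\leq N}.
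\end{equation}
Both $(I_N-K)a$ and $(I_N-K)1_N$ are multiples of $u$, and $I_N-K$ is invertible (see Lemma \ref{Lsplit}). Hence $a=\bar x1_N$ for some $\bar x$. Adding the two equations and multiplying by $\pi^\top$ gives $f'(\bar x)=0$. Thus the disagreement created by the local gradients is confined to $b$, where no gradient is ever evaluated.

\begin{exm}\label{Ewalk}{\bf A bipartite graph with one loop.}
Take a connected bipartite graph, for instance a spanning tree of the given network, and add a loop at one vertex $r$ of color $0$. Let $\deg(i)$ be the number of neighbors of $i$, where $r$ counts as its own neighbor, and put $p_{ij}=1/\deg(i)$ for each neighbor $j$. Then $M=p_{rr}\mathbf e_r\mathbf e_r^\top$, and $\pi_i$ is proportional to $\deg(i)$. Each agent averages its neighbors in every round. In every second round it also subtracts $\delta g_i(t)/\deg(i)$, where $\delta$ is a common constant.
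\end{exm}

\begin{exm}\label{Etree}{\bf A tree weighted towards its root.}
In a connected undirected graph of diameter $D$, take a breadth-first spanning tree with root $r$. Let $\ell_i\leq D$ be the depth of $i$, and let $c(i)\equiv\ell_i$. An agent without children gives weight $1$ to its parent. Every other agent divides the weight $1/4$ equally among its children and gives $3/4$ to its parent, or to itself if it is the root. Then $P$ is primitive and $M=\frac34\mathbf e_r\mathbf e_r^\top$.
\end{exm}

\begin{exm}{\bf The matrix of Choi, Kim and Yun.}
To illustrate that self-loops are unnecessary, \cite[Section 4]{CKY} gives the matrix
\[
P=\begin{pmatrix}0&1&0&0\\0&0&1&0\\ \frac12&0&0&\frac12\\0&0&1&0\end{pmatrix},
\qquad\mbox{for which}\quad \pi=\tfrac15(1,1,2,1)^\top.
\]
For the coloring $(1,0,0,1)$ we have $M=\mathbf e_2\mathbf e_3^\top$, so our results apply. The eigenvalues of $P$ are $1$, $0$ and $(-1\pm\sqrt{-1})/2$. In particular, exactness does not come from consensus in finite time.
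\end{exm}

\begin{exm}{\bf A directed cycle with one loop.}
Put $p_{11}=p_{1N}=1/2$ and $p_{i,i-1}=1$ for $i\geq2$, and let $c(i)\equiv i-1$. Only the first row of $M$ is nonzero. Hence every directed graph with a Hamiltonian cycle supports a matrix with an admissible coloring.
\end{exm}

\section{Properties of matrices with an admissible coloring}

Fix an admissible coloring, and normalize $M=uv^\top$ by $\pi^\top u=1$. Define
\[
\gamma_i(k):=\frac{(v^\top K^k)_i}{\pi_i}\quad(k\geq0),\qquad
\phi_i(n):=\begin{cases}(P^{n-1}u)_i,&n\geq1,\\0,&n\leq0.\end{cases}
\]
Removing a rank-one part from a transition matrix is the classical splitting technique for Markov chains \cite{Nu}. In our setting the remainder $K$ is bipartite, so it does not contribute to entries of the wrong parity.

\begin{lem}\label{Lsplit}\mbox{}
\begin{enumerate}
\item Each $\gamma_i$ is a probability distribution supported on the integers $k\equiv c(i)$.
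\item If $n\geq0$ and $n\not\equiv c(j)-c(i)$, then
\[
\frac{(P^n)_{ji}}{\pi_i}=\sum_{k\geq0}\phi_j(n-k)\gamma_i(k).
\]
\item There are $C\geq1$ and $\tau\geq1$ such that, for all $i$ and $n\geq0$,
\begin{equation}\label{tails}
\sum_{k\geq n}\gamma_i(k)\leq Ce^{-n/\tau},\qquad |1-\phi_i(n)|\leq Ce^{-n/\tau}.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Since $P$ is irreducible, $0\leq K\leq P$ and $K\neq P$, the spectral radius of $K$ is less than $1$ by the Perron--Frobenius theorem \cite{Se}. From $\pi^\top(I_N-K)=\pi^\top M=v^\top$ we get $\pi^\top=\sum_{k\geq0}v^\top K^k$. Moreover, $(K^n)_{ji}=0$ unless $n\equiv c(j)-c(i)$. As $v$ is supported on color $0$, this proves (1). Part (2) is the $(j,i)$ entry of the telescoping identity
\[
P^n=K^n+\sum_{k=0}^{n-1}P^{n-1-k}uv^\top K^k .
\]
Part (3) holds because $K^n\to0$ and $P^nu\to1_N\pi^\top u=1_N$ geometrically.
\end{proof}

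\begin{lem}\label{Ltree}
For the matrix of Example \ref{Etree}, the bounds \eqref{tails} hold with $C=3$ and $\tau=7D$. Moreover, $\gamma_r$ has mean less than $7$.
\end{lem}
\begin{proof}
A Markov chain on a tree is reversible, so $\pi_ip_{ij}=\pi_jp_{ji}$. Summing over the children $j$ of $i$ shows that their total stationary mass is at most $\pi_i/3$. Hence $\pi_r\geq2/3$. We have $u=\mathbf e_r/\pi_r$ and $v=\frac34\pi_r\mathbf e_r$, and reversibility gives
\begin{equation}\label{gammatree}
\gamma_i(k)=\tfrac34(K^k)_{ir}.
\end{equation}
This is the probability that the chain started at $i$ makes exactly $k$ moves before it first uses the loop. Therefore $\sum_{k\geq n}\gamma_i(k)=(K^n1_N)_i$.

The vector $q$ with $q_i=3^{\ell_i/2}$ satisfies $Kq\leq\frac{\sqrt3}2q$, as one checks separately at the root, at the leaves and at the other vertices. Thus
\[
(K^n1_N)_i\leq3^{\ell_i/2}(\sqrt3/2)^n\leq\epsilon_n:=3^{D/2}(\sqrt3/2)^n.
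\]
In particular, the mean of $\gamma_r$ is at most $\sum_{n\geq1}(\sqrt3/2)^n<7$.

Next, run two copies of the chain, one from $i$ and one from $\pi$, with a common coin. With probability $3/4$ both move to their parents, a copy at the root staying there. With probability $1/4$ both move to a random child, a copy at a leaf moving to its parent. Let $W_n$ start at $D$ and move by $-1$ in the first case and by $+1$ in the second. Up to the first zero of $W_n$, both depths are at most $W_n$, so the copies have met by that time. Since $\E\,3^{W_n/2}=\epsilon_n$, the probability that $W_0,\dots,W_n$ are all positive is at most $\epsilon_n$. The coupling inequality now gives
\[
|1-\phi_i(n)|=\frac{|(P^{n-1})_{ir}-\pi_r|}{\pi_r}\leq\tfrac32\min\{1,\epsilon_{n-1}\},\qquad n\geq1.
\]
Finally, $\min\{1,\epsilon_n\}\leq\epsilon_n^{1/D}=\sqrt3(\sqrt3/2)^{n/D}$ and $\log(2/\sqrt3)>1/7$. Both bounds in \eqref{tails} follow.
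\end{proof}

\section{Conditions for exact convergence}

Write $\Delta(t)=\operatorname{diag}(\delta_1(t),\dots,\delta_N(t))$. We use a deliberately weak notion of exactness, since this strengthens the necessity part of our first theorem.

\begin{defn}\label{Dexact}
An $m$-periodic sequence $\{\Delta(t)\}_{t\geq0}$ of nonnegative step-sizes is \emph{exact} if there are $L_0>0$, an agent $j$ and a time $s$ with the following property. Whenever the $f_i$ are strongly convex with $L_0$-Lipschitz gradients, $g_i(t)=\nabla f_i(x_i(t))$, and all agents start from the same point, the sequence $\{x_j(s+mn)\}_{n\geq0}$ converges to the minimizer of $f$.
\end{defn}

Restricting $L_0$ amounts to the usual requirement that the step-sizes be small compared with the inverse of the smoothness constant.

\begin{thm}\label{Tchar}
For a primitive row-stochastic matrix $P$, the following are equivalent.
\begin{enumerate}
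\item The iteration \eqref{frame} has exact $2$-periodic step-sizes.
\item $P$ has an admissible coloring.
\end{enumerate}
For each admissible coloring and each $\alpha>0$, the step-sizes \eqref{alt} are exact. Conversely, all exact $2$-periodic step-sizes are of this form, up to a shift of time by one round.
\end{thm}

To state the rates, we make the following assumptions.
\begin{itemize}
\item $(\mathcal A1)$: The coloring $c$ is admissible for $P$, and $C,\tau\geq1$ satisfy \eqref{tails}.
\item $(\mathcal A2)$: Each $\nabla f_i$ is $L$-Lipschitz, and $f_*:=\inf f>-\infty$. All agents start at a point $x_0$ with $f(x_0)-f_*\leq F$.
\item $(\mathcal A3)$: Given all gradient estimates before time $t$, the vectors $g_i(t)$ are independent, with means $\nabla f_i(x_i(t))$ and mean square errors at most $\sigma^2$.
\end{itemize}
We use step-sizes $\delta_i(t)=\alpha\,\omega_i(t)/(N\pi_i)$, where the deterministic weights $\omega_i(t)\in[0,1]$ vanish if $t<0$ or $t\not\equiv c(i)$. Two choices are considered.
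\begin{itemize}
\item $(\mathcal S1)$, \emph{periodic step-sizes}: $\omega_i(t)=1$ whenever $t\geq0$ and $t\equiv c(i)$. This is \eqref{alt}. We put $\bar\omega(t):=1$ and $\zeta^2:=\frac1N\sum_i\|\nabla f_i(x_0)\|^2$.
\item $(\mathcal S2)$, \emph{equalized step-sizes}: $\bar\omega(t):=\sum_{k\geq0}\gamma_i(k)\omega_i(t-k)$ does not depend on $i$. We put $\zeta:=0$.
\end{itemize}
Set $x_i(t):=x_0$ for $t<0$. The output sequence of agent $j$ is
\[
\hat x_j(n):=x_j(2n-c(j)),\qquad n\geq0.
\]

\begin{thm}\label{Trate}
Suppose that $(\mathcal A1)$--$(\mathcal A3)$ hold and that $0<\alpha\leq(24C^2L\tau)^{-1}$.
\begin{enumerate}
\item Under $(\mathcal S1)$ or $(\mathcal S2)$, for every agent $j$ and every $T\geq1$,
\[
\sum_{n=0}^{T-1}\bar\omega(2n)\,\E\|\nabla f(\hat x_j(n))\|^2\leq\frac{4F}{\alpha}+10C^2\tau\zeta^2+15C^2L\alpha\frac{\sigma^2}{N}\,T.
\]
\item Assume $(\mathcal S1)$, and assume that $\|\nabla f\|^2\geq2\mu(f-f_*)$ on $\R^d$ for some $0<\mu\leq L$. Then, for every $j$ and $n\geq0$,
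\[
\E f(\hat x_j(n))-f_*\leq4(1-\alpha\mu)^n\left(F+\frac{\zeta^2}{L}\right)+14C^2\frac{L\alpha\sigma^2}{\mu N}.
\]
\end{enumerate}
\end{thm}

If $f$ is $\mu$-strongly convex with minimizer $x^*$, then the inequality assumed in (2) holds, and $\frac\mu2\|x-x^*\|^2\leq f(x)-f_*$. So for $\sigma=0$ each $\hat x_j(n)$ converges linearly to $x^*$.

\begin{rem}\mbox{}
\begin{enumerate}
\item In an admissible coloring, agents of color $1$ have no self-loop. Under the customary assumption that all $p_{ii}$ are positive, Theorem \ref{Tchar} therefore leaves only the matrix $P=1_N\pi^\top$.
\item Some strongly connected directed graphs support no matrix with an admissible coloring, even if loops may be added. Take two disjoint directed triangles, and join one vertex of each by a pair of opposite arcs. Irreducibility requires all eight arcs. Each triangle contains a monochromatic arc, say $(i,j)$ and $(k,l)$. Rank one would require the arcs $(i,l)$ and $(k,j)$, which forces $i=j$, a contradiction.
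\end{enumerate}
\end{rem}

The order of the two operations in \eqref{frame} also matters. Consider the variant
\begin{equation}\label{atc}
x_i(t+1)=\sum_{j=1}^Np_{ij}\big(x_j(t)-\delta_j(t)g_j(t)\big)
\end{equation}
from \cite{JKJJ}, with exactness defined as before.

\begin{prop}\label{Pperiod}
Exact $m$-periodic step-sizes require $m\geq N$ in each of the following cases:
\begin{enumerate}
\item for \eqref{atc}, if $P$ is invertible;
\item for \eqref{frame}, if all principal minors of $P$ are nonzero, for instance if $p_{ii}>1/2$ for all $i$.
\end{enumerate}
\end{prop}

On a path rooted at one end, the matrix of Example \ref{Etree} is invertible, because exactly one term in the expansion of its determinant is nonzero. For $N\geq3$, period two thus suffices for \eqref{frame} with this matrix, but not for \eqref{atc}.

\section{Applications of the main theorems}

\subsection{Linear convergence on every connected graph}

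\begin{cor}\label{Clin}
Let $P$ be the matrix of Example \ref{Etree} on a connected undirected graph of diameter $D$. Assume $(\mathcal A2)$, exact gradients, and $\|\nabla f\|^2\geq2\mu(f-f_*)$ with $0<\mu\leq L$. Then \eqref{frame} with the step-sizes \eqref{alt} and $\alpha=(1512LD)^{-1}$ satisfies
\[
f(\hat x_j(n))-f_*\leq4\left(1-\frac{\mu}{1512LD}\right)^n\left(F+\frac1{LN}\sum_{i=1}^N\|\nabla f_i(x_0)\|^2\right)
\]
for every agent $j$ and all $n\geq0$.
\end{cor}
\begin{proof}
Combine Theorem \ref{Trate} (2) with Lemma \ref{Ltree}.
\end{proof}

\subsection{Optimal complexity for nonconvex problems}

The term $\zeta$ appears because the first gradients of different agents reach the root after different delays. A warm-up of the step-sizes can compensate for these delays exactly.

\begin{lem}\label{Lwarm}
For the matrix of Example \ref{Etree} there are weights $\omega_i(t)$, depending only on the rooted tree and on $D$, which satisfy $(\mathcal S2)$ and
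\[
\bar\omega(2n)\geq1/2\qquad\mbox{for all } n\geq15D.
\]
Along the times $t\equiv c(i)$, the weight $\omega_i(t)$ is nondecreasing and tends to $1$.
\end{lem}
\begin{proof}
For $i\neq r$, let $\eta_i(\lambda)$ be the probability generating function of the time that the chain started at $i$ needs to reach the parent of $i$. It contains only odd powers of $\lambda$. For a leaf, $\eta_i=\lambda$. Otherwise, conditioning on the first move gives
\[
\eta_i=\frac{3\lambda}{4-\lambda\bar\eta_i},
\]
where $\bar\eta_i$ is the average of $\eta_j$ over the children $j$ of $i$. Put $\lambda_0=2/\sqrt3$. Induction from the leaves shows that these series converge at $\lambda_0$ and that $\eta_i(\lambda_0)\leq\sqrt3$.

Let $Q(\lambda):=\lambda^2/(4-3\lambda^2)$, which generates a distribution on the even integers with mean $8$. We claim that $Q/\eta_i$ generates a distribution on the odd integers. This is clear for a leaf. Otherwise
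\[
\frac{Q}{\eta_i}=\frac\lambda3\cdot\frac{1-\lambda\bar\eta_i/4}{1-3\lambda^2/4}.
\]
Write $\lambda\bar\eta_i/4=\sum_{k\geq1}a_k\lambda^{2k}$ with $a_k\geq0$. The coefficient of $\lambda^{2n}$ in the last fraction is
\[
\Big(\frac34\Big)^n\Big(1-\sum_{k=1}^na_k\lambda_0^{2k}\Big)\geq\Big(\frac34\Big)^n\Big(1-\frac{\lambda_0\sqrt3}{4}\Big)>0.
\]
Since $Q(1)=\eta_i(1)=1$, the claim follows.

Let $H_i$ be the product of the $\ell_i$ functions $\eta_j$ over the non-root vertices $j$ on the path from $i$ to $r$. Since $\ell_i\leq D$, the function $Q^D/H_i$ generates a distribution on the integers $k\equiv c(i)$. Define the weights by
\begin{equation}\label{warm}
\sum_{t\geq0}\omega_i(t)\lambda^t:=\frac{Q(\lambda)^D}{(1-\lambda^2)H_i(\lambda)}.
\end{equation}
At the times $t\equiv c(i)$, these are the values of the corresponding distribution function. At the other times they vanish.

Let $\Gamma_i$ be the generating function of $\gamma_i$. By \eqref{gammatree} and the strong Markov property, $\Gamma_i=H_i\Gamma_r$. Hence the convolution of $\gamma_i$ and $\omega_i$ has generating function $\Gamma_rQ^D/(1-\lambda^2)$, which does not depend on $i$. This is $(\mathcal S2)$. At even times, $\bar\omega$ is the distribution function of a random variable whose mean is at most $7+8D\leq15D$, by Lemma \ref{Ltree}. Markov's inequality completes the proof.
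\end{proof}

\begin{cor}\label{Copt}
Let $P$ be the matrix of Example \ref{Etree} on a connected undirected graph of diameter $D$, and use the weights \eqref{warm}. Assume $(\mathcal A2)$ and $(\mathcal A3)$, and let $0<\varepsilon^2\leq2LF$. Put
\[
\alpha:=\min\left\{\frac1{1512LD},\ \frac{N\varepsilon^2}{1080L\sigma^2}\right\},\qquad T:=\left\lceil\frac{16F}{\alpha\varepsilon^2}\right\rceil,
\]
where the second entry of the minimum is omitted if $\sigma=0$. Then every agent $j$ satisfies
\[
\frac1T\sum_{n=T}^{2T-1}\E\|\nabla f(\hat x_j(n))\|^2\leq\varepsilon^2.
\]
At most $4T$ rounds are used, and $4T$ obeys the bound \eqref{optimal} with an absolute constant.
\end{cor}
\begin{proof}
The restriction on $\varepsilon$ gives $T\geq8/(\alpha L)\geq15D$. Apply Theorem \ref{Trate} (1) with $2T$ in place of $T$, and with $C=3$, $\tau=7D$ and $\zeta=0$. By Lemma \ref{Lwarm}, the average in question is at most
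\[
\frac{8F}{\alpha T}+540L\alpha\frac{\sigma^2}{N}\leq\varepsilon^2.\qedhere
\]
\end{proof}
If $\varepsilon^2>2LF$, then $\|\nabla f(x_0)\|\leq\varepsilon$ and no iteration is needed.

\subsection{A version with equal step-sizes}

Agents that can form a column-stochastic matrix $A=(a_{ij})$ do not need to know $\pi$. Consider the push-sum variant introduced in \cite{CKY}, with alternating steps:
\begin{equation}\label{push}
\begin{cases}
\displaystyle w_i(t+1)=\sum_{j=1}^Na_{ij}w_j(t)-\alpha\,\omega_i(t)g_i(t),& w_i(0)=x_0,\\
\displaystyle y_i(t+1)=\sum_{j=1}^Na_{ij}y_j(t),& y_i(0)=1.
\end{cases}
\end{equation}
Here $\omega_i$ is given by $(\mathcal S1)$, and $g_i(t)$ is evaluated at $x_i(t):=w_i(t)/y_i(t)$. Admissibility is defined for $A$ in the same way as for $P$.

\begin{cor}
Let $A$ be primitive and column-stochastic with an admissible coloring, and assume $(\mathcal A2)$ and $(\mathcal A3)$. There are $C,\tau\geq1$, depending only on $A$ and the coloring, such that both parts of Theorem \ref{Trate} hold for \eqref{push} whenever $0<\alpha\leq(24C^2L\tau)^{-1}$.
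\end{cor}
\begin{proof}
Write $A=K+uv^\top$ with $1_N^\top u=1$. Then $1_N^\top(I_N-K)=v^\top$. As in Lemma \ref{Lsplit}, $\gamma_i(k):=(v^\top K^k)_i$ is a distribution on $k\equiv c(i)$ with a geometric tail. The computation in Lemma \ref{Lrep} below gives \eqref{rep}, with $\phi_j(n)$ replaced for $1\leq n\leq s$ by
\[
\phi_{j,s}(n):=N(A^{n-1}u)_j/y_j(s).
\]
Let $\nu>0$ be the probability vector with $A\nu=\nu$. Then $A^nu\to\nu$ and $y(s)\to N\nu$ geometrically, and $y(s)>0$ for all $s$. Hence \eqref{tails} holds for $\phi_{j,s}(n)$, uniformly in $s\geq n$. Section 6 uses the matrix only through \eqref{rep}, Lemma \ref{Lsplit} (1), and the bounds \eqref{tails} in this range, so the proof there applies unchanged.
\end{proof}

\section{Proof of Theorem \ref{Trate}}

We first show that the points at which gradients are evaluated are all driven by a single sequence of aggregated gradients.

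\begin{lem}\label{Lrep}
For $m\geq0$, let
\[
\hat g(m):=\frac1N\sum_{i=1}^N\sum_{k=0}^m\gamma_i(k)\,\omega_i(m-k)\,g_i(m-k).
\]
Then $\hat g(m)=0$ for odd $m$. For every integer $s\equiv c(j)$,
\begin{equation}\label{rep}
x_j(s)=x_0-\alpha\sum_{m\geq0}\phi_j(s-1-m)\,\hat g(m).
\end{equation}
\end{lem}
\begin{proof}
A nonzero term of $\hat g(m)$ has $k\equiv c(i)$ and $m-k\equiv c(i)$, so $m$ is even. For $s\leq0$, both sides of \eqref{rep} equal $x_0$. For $s\geq1$, iterating \eqref{frame} gives
\[
x_j(s)=x_0-\frac\alpha N\sum_{i=1}^N\sum_{q=0}^{s-1}\frac{(P^{s-1-q})_{ji}}{\pi_i}\,\omega_i(q)g_i(q).
\]
Only $q\equiv c(i)$ contributes, and then $s-1-q\not\equiv c(j)-c(i)$. Insert Lemma \ref{Lsplit} (2) and put $m=q+k$.
\end{proof}

We now compare the iterates with a virtual sequence, as is customary for delayed gradient methods \cite{SK}. Define
\begin{align*}
\xi_i(t)&:=\omega_i(t)\big(g_i(t)-\nabla f_i(x_i(t))\big),\\
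h(t)&:=\frac1N\sum_{i=1}^N\sum_{k=0}^t\gamma_i(k)\,\omega_i(t-k)\,\nabla f_i(x_i(t-k)),\\
z(t)&:=x_0-\alpha\sum_{m=0}^{t-1}\Big(h(m)+\frac1N\sum_{i=1}^N\xi_i(m)\Big).
\end{align*}
These vectors have finite second moments, by induction on $t$. Both $h(t)$ and $z(t)$ are determined by the gradient estimates before time $t$, and $h(t)=0$ for odd $t$. Put
\[
\beta:=e^{-1/(4\tau)},\qquad S(t):=\sum_{m=0}^{t-1}\beta^{t-1-m}\,\E\|h(m)\|^2.
\]
The inequality $1-e^{-a}\geq a/(1+a)$ for $a\geq0$ gives
\begin{equation}\label{beta}
\sum_{n\geq0}\beta^n\leq5\tau,\qquad 1-\beta^2\geq\frac1{3\tau},\qquad \tau(1-e^{-4/\tau})\geq\frac45 .
\end{equation}
Integrating the tail bound in \eqref{tails} gives
\begin{equation}\label{moment}
\sum_{k\geq0}\gamma_i(k)\beta^{-2k}\leq1+\int_0^\infty\frac{e^{a/(2\tau)}}{2\tau}\,Ce^{-a/\tau}\,da=1+C\leq2C.
\end{equation}

\begin{lem}\label{Ldev}
For even $t\geq0$ and every $k\geq0$ with $k\equiv c(j)$,
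\[
\E\|x_j(t-k)-z(t)\|^2\leq10C^2\alpha^2\tau\beta^{-2k}\Big(S(t)+2C\frac{\sigma^2}{N}\Big).
\]
\end{lem}
\begin{proof}
Put $\psi(n):=1-\phi_j(n-k)$ and $\chi_i(n):=\sum_{l\geq0}\gamma_i(l)\psi(n-l)$. Since $\sum_l\gamma_i(l)=1$, the identity \eqref{rep} with $s=t-k$ gives
\[
x_j(t-k)-z(t)=\alpha\sum_{m=0}^{t-1}\psi(t-1-m)h(m)+\frac\alpha N\sum_{i=1}^N\sum_{m=0}^{t-1}\chi_i(t-1-m)\xi_i(m).
\]
The bound $|1-\phi_j(n)|\leq C\beta^n$ follows from \eqref{tails} for $n\geq0$ and is trivial for $n<0$. Hence $|\psi(n)|\leq C\beta^{n-k}$ for all integers $n$. Jensen's inequality and \eqref{moment} then give $\chi_i(n)^2\leq2C^3\beta^{2(n-k)}$.

By the Cauchy--Schwarz inequality and \eqref{beta}, the first term has mean square at most $5C^2\alpha^2\tau\beta^{-2k}S(t)$. By $(\mathcal A3)$, the vectors $\xi_i(m)$ are pairwise orthogonal in mean square. So the second term has mean square at most $10C^3\alpha^2\tau\beta^{-2k}\sigma^2/N$. The lemma follows from $\|a+b\|^2\leq2\|a\|^2+2\|b\|^2$.
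\end{proof}

\begin{lem}\label{Ldesc}
For even $t\geq0$, the nonnegative quantity
\[
V(t):=\E f(z(t))-f_*+\frac\alpha4S(t)+\frac52\alpha\tau C^2\zeta^2e^{-2t/\tau}
\]
satisfies
\begin{equation}\label{desc}
\begin{split}
V(t+2)\leq V(t)&-\frac{\alpha\bar\omega(t)}2\,\E\|\nabla f(z(t))\|^2-\frac{\alpha}{24\tau}S(t)\\
&-\alpha C^2\zeta^2e^{-2t/\tau}+3C^2L\alpha^2\frac{\sigma^2}N .
\end{split}
\end{equation}
\end{lem}
\begin{proof}
We omit the argument $t$ from $h$, $z$, $S$ and $\bar\omega$. For both choices of step-sizes we can write
\[
h=\frac1N\sum_{i=1}^N\sum_{k\geq0}\theta_{ik}\nabla f_i(x_i(t-k))-\rho,\qquad 0\leq\theta_{ik}\leq\gamma_i(k),\qquad\sum_{k\geq0}\theta_{ik}=\bar\omega .
\]
Under $(\mathcal S1)$, take $\theta_{ik}=\gamma_i(k)$ and $\rho=\frac1N\sum_i\sum_{k>t}\gamma_i(k)\nabla f_i(x_0)$. Under $(\mathcal S2)$, take $\theta_{ik}=\gamma_i(k)\omega_i(t-k)$ and $\rho=0$. In both cases $\|\rho\|\leq C\zeta e^{-t/\tau}$, and $\rho=0$ unless $\bar\omega=1$.

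Every agent has the same total weight $\bar\omega$. Therefore
\[
h-\bar\omega\nabla f(z)=\frac1N\sum_{i,k}\theta_{ik}\big(\nabla f_i(x_i(t-k))-\nabla f_i(z)\big)-\rho.
\]
This is the step at which the heterogeneity drops out. Suppose that $\bar\omega>0$. By the Cauchy--Schwarz inequality, Lemma \ref{Ldev} and \eqref{moment},
\begin{align*}
\frac{\E\|h-\bar\omega\nabla f(z)\|^2}{\bar\omega}
&\leq\frac{2L^2}N\sum_{i,k}\gamma_i(k)\,\E\|x_i(t-k)-z\|^2+2\|\rho\|^2\\
&\leq40C^3L^2\alpha^2\tau\Big(S+2C\frac{\sigma^2}N\Big)+2C^2\zeta^2e^{-2t/\tau}=:J.
\end{align*}
Expanding the square and using $\bar\omega\leq1$, we obtain
\begin{equation}\label{inner}
-2\,\E\langle\nabla f(z),h\rangle\leq-\bar\omega\,\E\|\nabla f(z)\|^2-\E\|h\|^2+J.
\end{equation}
If $\bar\omega=0$, then $h=0$ and \eqref{inner} is trivial.

Apply the $L$-smoothness of $f$ to the two steps from $z(t)$ to $z(t+2)$. The noise has conditional mean zero, $h(t+1)=0$, and each agent contributes noise in at most one of the two rounds. Hence
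\begin{align*}
\E f(z(t+2))&\leq\E f(z)-\alpha\E\langle\nabla f(z),h\rangle+\frac{L\alpha^2}2\Big(\E\|h\|^2+\frac{\sigma^2}N\Big)\\
&\leq\E f(z)-\frac{\alpha\bar\omega}2\E\|\nabla f(z)\|^2-\frac\alpha4\E\|h\|^2+\frac\alpha2J+\frac{L\alpha^2\sigma^2}{2N},
\end{align*}
where we used \eqref{inner} and $L\alpha\leq1/2$. The restriction on $\alpha$ gives
\[
\frac\alpha2J\leq\frac{\alpha}{24\tau}S+\frac53C^2L\alpha^2\frac{\sigma^2}N+\alpha C^2\zeta^2e^{-2t/\tau}.
\]
By \eqref{beta}, we have $S(t+2)\leq(1-\frac1{3\tau})S+\E\|h\|^2$, and the last term of $V$ decreases by at least $2\alpha C^2\zeta^2e^{-2t/\tau}$ between $t$ and $t+2$. Adding these estimates proves \eqref{desc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Trate}]
Let $t=2n$. We apply Lemma \ref{Ldev} with $k=c(j)$. Since $\beta^{-2}<1.7$ and $24C^2L\alpha\tau\leq1$, it gives
\begin{equation}\label{close}
L\,\E\|\hat x_j(n)-z(t)\|^2\leq\alpha S(t)+\frac32C\alpha\frac{\sigma^2}N.
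\end{equation}

(1) By \eqref{close}, $\bar\omega(t)\leq1$ and $L\alpha\leq1/(24\tau)$,
\[
\bar\omega(t)\E\|\nabla f(\hat x_j(n))\|^2\leq2\bar\omega(t)\E\|\nabla f(z(t))\|^2+\frac{S(t)}{12\tau}+3CL\alpha\frac{\sigma^2}N.
\]
By \eqref{desc}, the right side is at most
\[
\frac4\alpha\big(V(t)-V(t+2)\big)+15C^2L\alpha\frac{\sigma^2}N.
\]
Sum over $0\leq n<T$, and use $V\geq0$ and $V(0)\leq F+\frac52\alpha\tau C^2\zeta^2$.

(2) Here $\bar\omega=1$ and $\alpha\mu\leq1/(24\tau)$. Each of the three negative terms in \eqref{desc} is therefore, in absolute value, at least $\alpha\mu$ times the corresponding term of $V(t)$. Thus $V(t+2)\leq(1-\alpha\mu)V(t)+3C^2L\alpha^2\sigma^2/N$. Since $V(0)\leq F+\zeta^2/L$, it follows that
\[
V(2n)\leq(1-\alpha\mu)^n\Big(F+\frac{\zeta^2}L\Big)+3C^2\frac{L\alpha\sigma^2}{\mu N}.
\]
Smoothness gives $\|\nabla f(z)\|^2\leq2L(f(z)-f_*)$, and hence
\[
f(x)-f_*\leq2(f(z)-f_*)+L\|x-z\|^2\qquad\mbox{for all } x,z.
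\]
Together with \eqref{close}, this yields $\E f(\hat x_j(n))-f_*\leq4V(2n)+\frac32C\alpha\sigma^2/N$. The claim follows because $\mu\leq L$ and $C\geq1$.
\end{proof}

\section{Proofs of Theorem \ref{Tchar} and Proposition \ref{Pperiod}}

To treat both iterations at once, put $B=I_N$ for \eqref{frame} and $B=P$ for \eqref{atc}. In both cases $\pi^\top B=\pi^\top$. The next lemma turns exactness into a condition of linear algebra.

\begin{lem}\label{Lnec}
Let $\{\Delta(t)\}$ be $m$-periodic and exact. Then the following hold.
\begin{enumerate}
\item The number $\pi_i\sum_{t=0}^{m-1}\delta_i(t)$ is positive and does not depend on $i$.
\item For each $b\in\R^N$ with $1_N^\top b=0$ there is an $m$-periodic sequence $y(t)\in\R^N$, depending linearly on $b$, such that
\begin{equation}\label{orbit}
y(t+1)=Py(t)+B\Delta(t)b,\qquad\Delta(t)y(t)=0 .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
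Exact step-sizes are clearly not all zero. Take $d=1$ and $f_i'(x)=\mu\varphi(x)-b_i$, where $\mu>0$ is small and $\varphi(x)$ is either $x$ or $x+\max\{x,0\}$. These costs are allowed in Definition \ref{Dexact}, and the minimizer of $f$ is $0$.

We first show that the iteration has an attracting periodic orbit. Let $n$ be a multiple of $m$ with $P^{n-m}>0$. Over the first $n$ rounds, the difference of two trajectories is multiplied by a product of matrices $P-\mu B\Delta(t)H(t)$, where $H(t)$ is diagonal with entries in $[1,2]$. For small $\mu$ this product is positive, and its vector of row sums is
\[
1_N-\mu\sum_{t=0}^{n-1}P^{n-1-t}B\Delta(t)H(t)1_N+O(\mu^2).
\]
The terms with $t<m$ already make every entry of the sum positive, uniformly in the $H(t)$. So the $n$-round map is a contraction in the maximum norm. Consequently all trajectories approach one $m$-periodic orbit $z^\mu$. Exactness gives $z^\mu_j(s)=0$, with $j$ and $s$ as in Definition \ref{Dexact}.

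On the space of $m$-periodic sequences with $z_j(s)=0$, define $(\mathcal Lz)(t):=z(t+1)-Pz(t)$. This linear map is injective, since primitivity forces a periodic solution of $z(t+1)=Pz(t)$ to be a constant multiple of $1_N$. With $\varphi$ applied entrywise, we have
\begin{equation}\label{Lz}
(\mathcal Lz^\mu)(t)=B\Delta(t)\big(b-\mu\varphi(z^\mu(t))\big).
\end{equation}
Hence $\|z^\mu\|=O(1+\mu\|z^\mu\|)$, and $z^\mu$ stays bounded as $\mu\to0$. It therefore converges to the unique $y$ in this space with $(\mathcal Ly)(t)=B\Delta(t)b$. This $y$ is linear in $b$, and it is the same for both choices of $\varphi$.

For every periodic $z$, the sum of $\pi^\top(\mathcal Lz)(t)$ over a period is zero. Applied to $y$, this gives $\sum_{t,i}\pi_i\delta_i(t)b_i=0$ for all $b\perp1_N$, which proves (1). Applied to \eqref{Lz}, it then gives $\sum_{t,i}\pi_i\delta_i(t)\varphi(z_i^\mu(t))=0$. Letting $\mu\to0$ for both choices of $\varphi$, we find
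\[
\sum_{t,i}\pi_i\delta_i(t)y_i(t)=0,\qquad\sum_{t,i}\pi_i\delta_i(t)\max\{y_i(t),0\}=0.
\]
Thus $y_i(t)=0$ whenever $\delta_i(t)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tchar}]
If the coloring is admissible, Theorem \ref{Trate} (2) with $\sigma=0$ shows that \eqref{alt} is exact, with $L_0=(24C^2\alpha\tau)^{-1}$.

Conversely, let $\{\Delta(t)\}$ be exact and $2$-periodic. Let $V_0$, $V_1$ and $V_2$ be the sets of agents that take nonzero steps at even times only, at odd times only, and at all times. By Lemma \ref{Lnec} (1), every agent lies in one of them. In \eqref{orbit}, the vector $y(0)$ is supported on $V_1$ and $y(1)$ is supported on $V_0$. Their sum $w:=y(0)+y(1)$ satisfies
\[
(I_N-P)w=(\Delta(0)+\Delta(1))b.
\]
Hence $b\mapsto w$ is injective. Its range $\mathcal W$ has dimension $N-1$ and consists of vectors that vanish on $V_2$. In particular, $|V_2|\leq1$.

Suppose that $V_2=\{r\}$. Then $\mathcal W$ consists of all vectors with $w_r=0$. The $r$-th rows of \eqref{orbit} at $t=0$ and $t=1$ read
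\[
0=\sum_{k\in V_1}p_{rk}w_k+\delta_r(0)b_r,\qquad0=\sum_{k\in V_0}p_{rk}w_k+\delta_r(1)b_r .
\]
Eliminating $b_r$ and taking $w=\mathbf e_k$ gives $p_{rk}=0$ for every $k\neq r$. This contradicts primitivity, so $V_2$ is empty.

Color the agents of $V_0$ and $V_1$ by $0$ and $1$. For $i\in V_0$, the $i$-th row of \eqref{orbit} at $t=1$ reads $0=\sum_{k\in V_0}p_{ik}w_k$. For $i\in V_1$, the $i$-th row at $t=0$ reads $0=\sum_{k\in V_1}p_{ik}w_k$. Thus $M$ vanishes on $\mathcal W$, and $\operatorname{rank}M\leq1$. Also $M\neq0$, since otherwise every cycle of $P$ would have even length. So $M$ has rank one. Exchanging the colors if necessary, which shifts time by one round, makes the coloring admissible. Finally, Lemma \ref{Lnec} (1) shows that the step-sizes have the form \eqref{alt}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pperiod}]
Let $U(t):=\{i:\delta_i(t)>0\}$, and let $P_t$ be obtained from $P$ by replacing its columns in $U(t)$ with those of $B$. In case (1), $P_t=P$. In case (2), $\det P_t$ is a principal minor of $P$ or equals $1$. So $P_t$ is invertible.

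By \eqref{orbit}, we have $y(t+1)=P_t\big(y(t)+\Delta(t)b\big)$, and the two summands have disjoint supports. Therefore $y(t+1)=0$ implies $y(t)=0$ and $\Delta(t)b=0$. Repeating this over a full period gives $b=0$, because every agent takes a step by Lemma \ref{Lnec} (1). Hence $b\mapsto y(t)$ has rank $N-1$ for every $t$. As $y(t)$ vanishes on $U(t)$, we get $|U(t)|\leq1$. Since all $N$ agents take a step in each period, $m\geq N$.
\end{proof}

\end{document}
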